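\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\co}{\overline{\operatorname{co}}\,}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem*{hyp}{Hypotheses}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\title{Filippov's Theorem for Compactly Supported Measures: \\ a Short Proof by Iteration on Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

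\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the Filippov theorem of Bonnet and Frankowska for differential inclusions in Wasserstein spaces. It holds under their Cauchy--Lipschitz hypotheses, for compactly supported measures and every $p\in[1,+\infty)$, with constants no larger than theirs. The proof is one explicit Picard iteration on random curves, and needs no existence, uniqueness or stability theorem for continuity equations. The original velocity estimate involves an extension of the reference field beyond the ball carrying the reference curve, and is false for the extension chosen there. We give a counterexample, and prove the same bound for a corrected extension. Short proofs of the accompanying relaxation theorem and, for convex velocity sets, of the compactness theorem are included.
\end{abstract}

{\footnotesize\textbf{MSC2020 Subject Classification:} 28B20, 34A60, 34G20, 49J21, 49Q22}

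\section{Introduction}

Filippov's theorem \cite{Filippov} says that an approximate solution of a Lipschitz differential inclusion lies close to an exact one, even when the velocity sets are not convex. It is the usual way of producing admissible trajectories in control theory, both in finite dimension \cite{AF} and in Banach spaces \cite{Frankowska}. With mean-field control in view, Bonnet and Frankowska \cite{BF} carried it over to the inclusion
\begin{equation}
\label{eq:Inc}
\partial_t\mu(t)\in-\Div\big(V(t,\mu(t))\mu(t)\big),
\end{equation}
in which $\mu(t)$ is a compactly supported probability measure on $\R^d$ and $V(t,\mu)$ is a set of vector fields. These fields are sublinear and locally Lipschitz, and $V$ is locally Lipschitz in $\mu$ for the distance $W_p$. This result \cite[Theorem 4]{BF} is the central one of their theory. It comes with a relaxation theorem and a compactness theorem \cite[Theorems 5 and 6]{BF}.

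The proof in \cite{BF} selects a field, extends it to $\R^d$, solves the corresponding continuity equation, and starts again. It therefore calls on a well-posedness theorem, moment estimates, a lemma on chained integral inequalities, a $W_p$-stability estimate and a passage to the limit in the weak formulation. The same authors later treated measures with unbounded support \cite[Section 4]{BF2}, under partly stronger assumptions, and gave local and global versions of the estimates. That work also builds on separately proved a priori and stability estimates for continuity equations. An abstract Filippov theorem in metric spaces, set in the framework of mutational analysis, is due to Frankowska and Lorenz \cite{FL}.

\bigskip

The point of this article is that no continuity equation has to be solved along the way. We write the reference curve as the law of a random curve $X^0$, couple $X^0_0$ optimally with a random variable $\xi$ having the prescribed initial law, and put
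\begin{equation*}
X^{n+1}_t:=\xi+\int_0^t v_n(s,X^n_s)\dd s,
\end{equation*}
where $v_n(t)$ is a field admissible for $\Law(X^n_t)$ and nearest to $v_{n-1}(t)$. Each step is a quadrature, and the laws of the iterates are not required to solve any equation. One induction keeps the iterates in a fixed ball. A second one bounds the sum of their increments, which gives the convergence and both estimates together. None of the five ingredients listed above is needed, and all exponents $p$ are treated at once. The outside tools are measurable selection, the disintegration of one optimal plan, and the superposition principle, applied once and only to the given reference curve. All three are also used in \cite{BF}.

The ideas combined here have known sources. The nearest-point iteration is Filippov's \cite{Filippov}. Estimating Wasserstein distances along coupled characteristics goes back to Dobrushin \cite{Dobrushin}, and fixed-point arguments on processes are standard for McKean--Vlasov equations \cite{Sznitman,CD}. Replacing measures by random variables is the lifting of P.-L. Lions (see \cite{CD}), which is developed for multi-agent control in \cite{CLOS}. Closest in technique are the Filippov-type estimates of \cite{CM,JMQ,CMQ}, which glue an optimal initial plan to a superposition measure. They concern a different notion of solution, in which each particle picks its own velocity, whereas \eqref{eq:Inc} requires one admissible field for all the particles. Our contribution is to iterate on the pair formed by the random curve and the field, measuring the first in $L^p$ and the second in the supremum norm.

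The result is Theorem \ref{thm:Filippov}. It contains \cite[Theorem 4]{BF} up to one necessary correction. The velocity estimate of \cite{BF} compares the selected field with the extension by projection of the reference field, and this inequality can fail outside the ball carrying the reference curve (Example \ref{ex:Projection}). We prove it unchanged on that ball, and on the whole of the larger ball for another extension. Because our iteration only asks the \emph{time integral} of the mismatch to be small, it also yields the relaxation theorem directly from the classical chattering construction \cite{Gamkrelidze}. We add a short proof of compactness for convex velocity sets, which keeps the strategy of \cite{BF} but works in a Hilbert space.

\bigskip

Section \ref{section:Prelim} states the classical facts that we use. Section \ref{section:Inc} gives the hypotheses and proves the three theorems, the main proof being in Section \ref{subsection:Filippov}. Appendix \ref{appendix} contains three examples bearing on the statements of \cite{BF}.

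\section{Preliminaries}
\label{section:Prelim}

We fix $T>0$ and $p\in[1,+\infty)$. A \emph{ball} always means a closed ball $B(0,R)\subset\R^d$ with $R>0$. For a ball $K$, we write $\|\cdot\|_K$ and $\dist_K$ for the norm and the distance of the separable Banach space $C^0(K,\R^d)$. Measurability in time refers to the Lebesgue $\sigma$-algebra.

\subsection{Optimal transport and random variables}

Let $\Pcal(K)$ be the set of probability measures on $K$, let $\Pcal_c(\R^d)$ be the union of these sets over all balls, and put $\M_1(\mu):=\int|x|\dd\mu(x)$. The distance $W_p(\mu,\nu)$ is the least value of $\|Z-Z'\|_{L^p}$ over all pairs of random variables with laws $\mu$ and $\nu$. In particular
\begin{equation}
\label{eq:Coupling}
W_p(\Law(Z),\Law(Z'))\le\|Z-Z'\|_{L^p}.
\end{equation}
The space $(\Pcal(K),W_p)$ is compact, see \cite[Chapter 7]{AGS}.

A \emph{process} is a random variable with values in $C^0([0,T],\R^d)$. If a process $Y$ stays in a ball, then $t\mapsto\Law(Y_t)$ is $W_p$-continuous by \eqref{eq:Coupling} and dominated convergence. Given also $\mu^0\in\Pcal_c(\R^d)$, we may assume that the probability space carries a random variable $\xi$ with
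\begin{equation}
\label{eq:Gluing}
\Law(\xi)=\mu^0\qquad\text{and}\qquad\|\xi-Y_0\|_{L^p}=W_p(\mu^0,\Law(Y_0)).
\end{equation}
Indeed, disintegrate an optimal plan as $\gamma_y(\mathrm{d}x)\Law(Y_0)(\mathrm{d}y)$, and let $(\xi,Y)$ be the coordinates of $\R^d\times C^0([0,T],\R^d)$ under the measure $\gamma_{\sigma(0)}(\mathrm{d}x)\Law(Y)(\mathrm{d}\sigma)$.

\subsection{Continuity equations and their characteristics}

A narrowly continuous curve of probability measures $\mu(\cdot)$ is \emph{driven by} a Borel field $v$ if it solves $\partial_t\mu+\Div(v\mu)=0$, that is, if
\begin{equation}
\label{eq:CE}
\Res_\phi(\mu,v):=\int_0^T\!\!\int_{\R^d}\big(\partial_t\phi+\langle\nabla_x\phi,v\rangle\big)(t,x)\dd\mu(t)(x)\dd t=0
\end{equation}
for every $\phi\in C^\infty_c((0,T)\times\R^d)$. Our fields are Carath\'eodory, i.e.\ measurable in $t$ and continuous in $x$, on $\R^d$ or on a ball $K$. In the second case they are the same as measurable maps $[0,T]\to C^0(K,\R^d)$, and are set to zero outside $K$. They become Borel after a modification on a null set of times, which we make tacitly.

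Suppose that $v\in L^1([0,T],C^0(K,\R^d))$ and that a $K$-valued process $X$ satisfies almost surely
\begin{equation}
\label{eq:Char}
X_t=X_0+\int_0^t v(s,X_s)\dd s\qquad\text{for all }t\in[0,T].
\end{equation}
Then $t\mapsto\Law(X_t)$ is absolutely continuous by \eqref{eq:Coupling}. It is driven by $v$, as one sees by taking expectations in $\int_0^T\frac{\mathrm{d}}{\mathrm{d}t}\phi(t,X_t)\dd t=0$. The converse is the following classical theorem \cite[Theorem 3.4]{AC}.

\begin{thm}[Superposition principle]
\label{thm:Superposition}
Let $\mu(\cdot)$ be driven by a Borel field $v$ with $\int_0^T\!\int\frac{|v(t,x)|}{1+|x|}\dd\mu(t)(x)\dd t<+\infty$. Then some process $X$ satisfies \eqref{eq:Char} and $\Law(X_t)=\mu(t)$ for all $t\in[0,T]$.
\end{thm}

If every $\mu(t)$ lies in $\Pcal(K)$, then almost surely $X_t\in K$ at all rational times, hence at all times.

\subsection{Measurable selections}

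A set-valued map $F$ on $[0,T]$ is \emph{measurable} if $\{t: F(t)\cap O\neq\emptyset\}$ is measurable for each open set $O$. We use the following facts from \cite[Theorems 8.1.3, 8.1.4 and 8.2.11]{AF}.

\begin{thm}[Measurable selections]
\label{thm:Selection}
Let $E$ be a separable Banach space and let $F:[0,T]\rightrightarrows E$ have non-empty compact values.
\begin{enumerate}
\item[\textnormal{(a)}] $F$ is measurable if and only if $t\mapsto\dist(h,F(t))$ is measurable for each $h\in E$. In that case, it has measurable selections $f_1,f_2,\dots$ such that $\{f_i(t)\}_{i\ge1}$ is dense in $F(t)$ for each $t$.
\item[\textnormal{(b)}] If $F$ is measurable and $c:[0,T]\times E\to\R$ is Carath\'eodory, then $F$ has a measurable selection $f$ such that $f(t)$ minimises $c(t,\cdot)$ over $F(t)$.
\end{enumerate}
\end{thm}

\section{Differential Inclusions along Characteristics}
\label{section:Inc}

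\subsection{Hypotheses and notion of solution}

Let $V:[0,T]\times\Pcal_c(\R^d)\rightrightarrows C^0(\R^d,\R^d)$ and write $V_K(t,\mu):=\{f_{|K}: f\in V(t,\mu)\}$. Throughout this section we make the assumptions of \cite{BF}.

\begin{hyp}[\textbf{DI}]
There is $m\in L^1([0,T],\R_+)$ and, for each ball $K$, there are $l_K,L_K\in L^1([0,T],\R_+)$ with the following properties, the last three holding outside a null set of times.
\begin{enumerate}
\item[$(i)$] For each $\mu\in\Pcal_c(\R^d)$, the map $V_K(\cdot,\mu)$ is measurable and its values are non-empty and closed.
\item[$(ii)$] $|f(x)|\le m(t)\big(1+|x|+\M_1(\mu)\big)$ whenever $\mu\in\Pcal_c(\R^d)$, $f\in V(t,\mu)$ and $x\in\R^d$.
\item[$(iii)$] The elements of $V_K(t,\mu)$ are $l_K(t)$-Lipschitz whenever $\mu\in\Pcal(K)$.
\item[$(iv)$] $\dist_K(f,V_K(t,\mu))\le L_K(t)W_p(\mu,\nu)$ whenever $\mu,\nu\in\Pcal(K)$ and $f\in V_K(t,\nu)$.
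\end{enumerate}
\end{hyp}

As in the statement and the proof of \cite[Theorem 4]{BF}, selections are understood through their restrictions to balls.

\begin{Def}[Solutions]
\label{def:Solution}
A \textnormal{trajectory-selection pair on a ball $K$} consists of an absolutely continuous curve $\mu:[0,T]\to\Pcal(K)$ and a field $v\in L^1([0,T],C^0(K,\R^d))$ which drives it and satisfies $v(t)\in V_K(t,\mu(t))$ for almost every $t$. The curve $\mu(\cdot)$ is then called a \textnormal{solution} of \eqref{eq:Inc}.
\end{Def}

\begin{lem}[Nearest admissible fields]
\label{lem:Nearest}
Let $K'\subset K$ be balls and $\mu\in C^0([0,T],\Pcal(K))$. Outside a null set of times, $F(t):=V_K(t,\mu(t))$ is measurable with compact values. For each measurable $g:[0,T]\to C^0(K',\R^d)$, it has a measurable selection $f$ such that, almost everywhere,
\begin{equation*}
\|f(t)-g(t)\|_{K'}=\dist_{K'}\big(g(t),V_{K'}(t,\mu(t))\big).
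\end{equation*}
\end{lem}

\begin{proof}
Compactness follows from $(i)$--$(iii)$ and Ascoli's theorem. For fixed $h$, the function $(t,\nu)\mapsto\dist_K(h,V_K(t,\nu))$ is measurable in $t$ by $(i)$ and continuous in $\nu\in\Pcal(K)$ by $(iv)$. It thus remains measurable when $\mu(t)$ is substituted for $\nu$. Now apply Theorem \ref{thm:Selection} with $c(t,h):=\|h-g(t)\|_{K'}$.
\end{proof}

\begin{rmk}[The ball plays no role]
\label{rmk:Ball}
A pair restricts to any smaller ball containing the supports. By Lemma \ref{lem:Nearest} with $g=v$, it also extends to any larger ball. Successive extensions give a Carath\'eodory field on $\R^d$ with $v(t)_{|K}\in V_K(t,\mu(t))$ for all balls $K$. Hence $v(t)\in V(t,\mu(t))$ if the values of $V$ are closed under locally uniform convergence. Under \textbf{(DI)} alone, $V$ itself may have no measurable selection (Example \ref{ex:Global}), which is why Definition \ref{def:Solution} uses restrictions.
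\end{rmk}

All our support bounds are expressed through the function
\begin{equation}
\label{eq:rho}
\rho_r(t):=\big(r+\tfrac12\big)e^{2\int_0^tm}-\tfrac12,\qquad\text{which solves}\qquad\rho_r(t)=r+\int_0^tm(s)\big(1+2\rho_r(s)\big)\dd s.
\end{equation}

\subsection{Filippov's theorem}
\label{subsection:Filippov}

\begin{thm}
\label{thm:Filippov}
Assume \textnormal{\textbf{(DI)}}. Let $K_\nu:=B(0,R_\nu)$ and let $\nu:[0,T]\to\Pcal(K_\nu)$ be an absolutely continuous curve, driven by a Carath\'eodory field $w$ with $|w(t,x)|\le m_w(t)(1+|x|)$ for some integrable $m_w$. Given $r>0$, put
\begin{equation*}
\eta_\nu(t):=\dist_{K_\nu}\big(w(t),V_{K_\nu}(t,\nu(t))\big),\qquad r_0:=\max\{r,R_\nu\},\qquad K:=B(0,\rho_{r_0}(T)).
\end{equation*}
There is a field $\tilde w\in L^1([0,T],C^0(K,\R^d))$, equal to $w$ on $K_\nu$, such that the following holds. For every $\mu^0\in\Pcal(B(0,r))$, there is a trajectory-selection pair $(\mu,v)$ on $K$ with $\mu(0)=\mu^0$ and
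\begin{align}
W_p(\mu(t),\nu(t))&\le D(t)&&\text{for all }t,\label{eq:Dist}\\
\|v(t)-w(t)\|_{K_\nu}\le\|v(t)-\tilde w(t)\|_K&\le L_K(t)D(t)+\eta_\nu(t)&&\text{for almost every }t,\label{eq:Vel}
\end{align}
where
\begin{equation}
\label{eq:D}
D(t):=e^{\int_0^t(l_K+L_K)}\,W_p(\mu^0,\nu(0))+\int_0^te^{\int_s^t(l_K+L_K)}\,\eta_\nu(s)\dd s.
\end{equation}
Moreover $D(t)\le\chi_p(t)\exp(C_{K,p}(t))$, the bound of \cite{BF}, in which
\begin{equation*}
\chi_p(t):=\Lambda_p(t)\Big(W_p(\mu^0,\nu(0))+\int_0^t\eta_\nu\Big),\qquad C_{K,p}(t):=\Lambda_p(t)\int_0^tL_K,
\end{equation*}
and $\Lambda_p(t):=2^{(p-1)/p}\exp\big(\tfrac{2^{p-1}}{p}(\int_0^tl_K)^p\big)$.
\end{thm}

The iteration is stated as a lemma, since it will serve again in Section \ref{subsection:Relax}. We define the iterates in Step 1, sum their increments in Step 2, and identify the limit in Step 3.

\begin{lem}[Picard iteration on characteristics]
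\label{lem:Picard}
Let $r_0>0$ and $K:=B(0,\rho_{r_0}(T))$. Let $\xi$ be a random variable and $Y$ a process, both with values in $B(0,r_0)$, and let $u(t)\in V_K(t,\Law(Y_t))$ be a measurable selection. Suppose that, almost surely,
\begin{equation}
\label{eq:Defect}
\Big|\,\xi+\int_0^tu(s,Y_s)\dd s-Y_t\,\Big|\le A+\int_0^t\beta(s)\dd s\qquad\text{for all }t\in[0,T],
\end{equation}
with a random variable $A\ge0$ in $L^p$ and $\beta\in L^1([0,T],\R_+)$. Let $D$ solve $\dot D=(l_K+L_K)D+\beta$ with $D(0)=\|A\|_{L^p}$. Then there is a trajectory-selection pair $(\mu,v)$ on $K$ with $\mu(0)=\Law(\xi)$ and
\begin{equation*}
W_p(\mu(t),\Law(Y_t))\le D(t)\ \text{ for all }t,\qquad\|v(t)-u(t)\|_K\le L_K(t)D(t)\ \text{ for almost every }t.
\end{equation*}
\end{lem}

\begin{proof}
Write $\rho:=\rho_{r_0}$ and $k:=l_K+L_K$.

\paragraph*{Step 1: The iterates.}
Start from $(X^0,v_0):=(Y,u)$. Suppose that $X^n$ is a process with $|X^n_t|\le\rho(t)$ and that $v_n(t)\in V_K(t,\Law(X^n_t))$ is a measurable selection. Set
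\begin{equation}
\label{eq:Picard}
X^{n+1}_t:=\xi+\int_0^tv_n(s,X^n_s)\dd s.
\end{equation}
By $(ii)$ and \eqref{eq:rho}, we have $|X^{n+1}_t|\le r_0+\int_0^tm(1+2\rho)=\rho(t)$. Lemma \ref{lem:Nearest} with $K'=K$ then gives a measurable selection $v_{n+1}(t)\in V_K(t,\Law(X^{n+1}_t))$ nearest to $v_n(t)$.

\paragraph*{Step 2: The sum of the increments.}
Put $d_n(t):=\big\|\sup_{s\le t}|X^{n+1}_s-X^n_s|\,\big\|_{L^p}$. By $(iv)$ and \eqref{eq:Coupling},
\begin{equation}
\label{eq:FieldIncrement}
\|v_{n+1}(t)-v_n(t)\|_K\le L_K(t)\,d_n(t)
\end{equation}
almost everywhere. Together with $(iii)$, this gives
\begin{equation*}
\big|v_{n+1}(s,X^{n+1}_s)-v_n(s,X^n_s)\big|\le l_K(s)\,|X^{n+1}_s-X^n_s|+L_K(s)\,d_n(s).
\end{equation*}
Integrating in time and using Minkowski's inequality, we get $d_{n+1}(t)\le\int_0^tk\,d_n$. Also $d_0(t)\le D(0)+\int_0^t\beta$ by \eqref{eq:Defect}. The partial sums $S_N:=\sum_{n<N}d_n$ therefore satisfy
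\begin{equation*}
S_{N+1}(t)\le D(0)+\int_0^t(\beta+kS_N),\qquad\text{while}\qquad D(t)=D(0)+\int_0^t(\beta+kD).
\end{equation*}
Since $S_0=0$, induction gives $S_N\le D$ for all $N$, that is,
\begin{equation}
\label{eq:Sum}
\sum_{n\ge0}d_n(t)\le D(t)\qquad\text{for all }t\in[0,T].
\end{equation}

\paragraph*{Step 3: The limit.}
By \eqref{eq:Sum} at $t=T$, the processes $X^n$ converge uniformly in time, almost surely and in $L^p$, to a $K$-valued process $X$. Let $\mu(t):=\Law(X_t)$. By \eqref{eq:FieldIncrement} and \eqref{eq:Sum}, the fields $v_n(t)$ converge in $C^0(K,\R^d)$, for almost every $t$, to a measurable limit $v(t)$. Summing the increments yields
\begin{equation*}
W_p(\mu(t),\Law(Y_t))\le\|X_t-Y_t\|_{L^p}\le D(t)\qquad\text{and}\qquad\|v(t)-u(t)\|_K\le L_K(t)D(t).
\end{equation*}
By $(iv)$, the distance from $v_n(t)$ to the closed set $V_K(t,\mu(t))$ is at most $L_K(t)\|X^n_t-X_t\|_{L^p}$, which tends to $0$. Hence $v(t)\in V_K(t,\mu(t))$ almost everywhere. Finally $\|v_n(t)\|_K\le(1+2\rho(T))m(t)$, so $v$ is integrable, and dominated convergence in \eqref{eq:Picard} gives \eqref{eq:Char} with $X_0=\xi$. Thus $\mu(\cdot)$ is absolutely continuous, starts from $\Law(\xi)$ and is driven by $v$.
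\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:Filippov})]
Theorem \ref{thm:Superposition} gives a $K_\nu$-valued process $Y$ with $\Law(Y_t)=\nu(t)$ and $Y_t=Y_0+\int_0^tw(s,Y_s)\dd s$. Take $\xi$ as in \eqref{eq:Gluing}. By Lemma \ref{lem:Nearest}, there is a measurable selection $u(t)\in V_K(t,\nu(t))$ with $\|u(t)-w(t)\|_{K_\nu}=\eta_\nu(t)$. In particular $\eta_\nu$ is integrable, and
\begin{equation*}
\Big|\,\xi+\int_0^tu(s,Y_s)\dd s-Y_t\,\Big|=\Big|\,\xi-Y_0+\int_0^t(u-w)(s,Y_s)\dd s\,\Big|\le|\xi-Y_0|+\int_0^t\eta_\nu(s)\dd s.
\end{equation*}
So Lemma \ref{lem:Picard} applies with $A=|\xi-Y_0|$ and $\beta=\eta_\nu$, and its function $D$ is \eqref{eq:D}. This gives the pair $(\mu,v)$ and \eqref{eq:Dist}. With $\pi_{K_\nu}$ the projection onto $K_\nu$, define
\begin{equation*}
\tilde w(t,x):=u(t,x)+(w-u)(t,\pi_{K_\nu}(x)).
\end{equation*}
This field does not depend on $\mu^0$, equals $w$ on $K_\nu$, and satisfies $\|u(t)-\tilde w(t)\|_K=\eta_\nu(t)$. The triangle inequality gives \eqref{eq:Vel}.

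It remains to compare the constants. With $a:=\int_0^tl_K$, Young's inequality and $\frac12<\log2$ give
\begin{equation*}
a=\big(2^{\frac{p-1}{p}}a\big)\,2^{-\frac{p-1}{p}}\le\frac{2^{p-1}}{p}\,a^p+\frac{p-1}{2p}\le\log\Lambda_p(t),
\end{equation*}
with equalities when $p=1$. Since also $\Lambda_p\ge1$, we conclude that
\begin{equation*}
D(t)\le e^a\Big(W_p(\mu^0,\nu(0))+\int_0^t\eta_\nu\Big)e^{\int_0^tL_K}\le\chi_p(t)\exp(C_{K,p}(t)).\qedhere
\end{equation*}
\end{proof}

\begin{rmk}[Comparison with the original statement]
\label{rmk:Original}
In \cite[Theorem 4]{BF}, the velocity estimate on $K$ is written with $\hat w(t,x):=w(t,\pi_{K_\nu}(x))$ in place of $\tilde w$. The two versions agree on $K_\nu$, and Example \ref{ex:Projection} shows that the one with $\hat w$ can fail on $K\setminus K_\nu$. The reason is that an admissible field composed with $\pi_{K_\nu}$ need not be admissible on $K$.

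One may keep $\hat w$ if the mismatch is measured on $K$, that is, if $\eta_\nu(t)$ is replaced throughout by $\dist_K(\hat w(t),V_K(t,\nu(t)))$. It suffices to choose $u(t)$ nearest to $\hat w(t)$ on $K$ in the proof above. In particular, the printed statement holds whenever the two mismatch functions coincide.
\end{rmk}

\subsection{Relaxation}
\label{subsection:Relax}

A \emph{relaxed solution} is defined as in Definition \ref{def:Solution}, with the closed convex hull $\co V_K(t,\mu(t))$ in place of $V_K(t,\mu(t))$. The growth bound $(ii)$ passes to this hull. The next lemma shows that nothing is lost by asking solutions, relaxed or not, to stay in a single ball.

\begin{lem}[A priori bounds]
\label{lem:Apriori}
Let $\mu:[0,T]\to\Pcal_c(\R^d)$ be $W_p$-continuous with $\mu(0)\in\Pcal(B(0,r))$, and driven by a field such that $|v(t,x)|\le m(t)(1+|x|+\M_1(\mu(t)))$. Then, for $0\le s\le t\le T$,
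\begin{equation*}
\supp\mu(t)\subset B(0,\rho_r(t))\qquad\text{and}\qquad W_p(\mu(s),\mu(t))\le\rho_r(t)-\rho_r(s).
\end{equation*}
\end{lem}

\begin{proof}
The function $\M_1(\mu(\cdot))$ is continuous, so Theorem \ref{thm:Superposition} applies. The resulting process satisfies $|X_t|\le r+\int_0^tm(s)\big(1+|X_s|+\M_1(\mu(s))\big)\dd s$. Gr\"onwall's lemma, applied first to the expectation of this inequality and then pathwise, gives $\M_1(\mu(t))\le\rho_r(t)$ and $|X_t|\le\rho_r(t)$. Hence $|X_t-X_s|\le\int_s^tm(1+2\rho_r)=\rho_r(t)-\rho_r(s)$.
\end{proof}

\begin{thm}
\label{thm:Relax}
Assume \textnormal{\textbf{(DI)}} and let $\mu(\cdot)$ be a relaxed solution. For every $\delta>0$, there is a solution $\mu_\delta(\cdot)$ of \eqref{eq:Inc} with $\mu_\delta(0)=\mu(0)$ and $W_p(\mu_\delta(t),\mu(t))\le\delta$ for all $t\in[0,T]$.
\end{thm}

\begin{proof}
Let $K_0:=B(0,r_0)$ carry $\mu(\cdot)$, and let $w(t)\in\co V_{K_0}(t,\mu(t))$ be its driving field. Let $Y$ be the process given by Theorem \ref{thm:Superposition}, put $K:=B(0,\rho_{r_0}(T))$ and fix $\varepsilon>0$.

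\paragraph*{Step 1: Approximation by averages.}
By Lemma \ref{lem:Nearest} and Theorem \ref{thm:Selection}(a), there are measurable selections $f_1,f_2,\dots$ of $V_K(t,\mu(t))$ whose values are dense in this set for almost every $t$. For a finite list $I=(i_1,\dots,i_N)$ of indices, repetitions being allowed, let $g_I:=\frac1N\sum_{j=1}^Nf_{i_j}$. The restrictions to $K_0$ of these countably many averages are dense in $\co V_{K_0}(t,\mu(t))$. Enumerate the lists, and let $E_I$ be the set of times at which $I$ is the first list with $\|g_I(t)-w(t)\|_{K_0}\le\varepsilon$. These measurable sets partition $[0,T]$ up to a null set. Put $g:=g_I$ on $E_I$.

\paragraph*{Step 2: Chattering.}
Let $\theta_{j,N}$ be the indicator function of $[\frac{j-1}{N},\frac jN)+\mathbb{Z}$, and define
\begin{equation*}
u_n(t):=\sum_{j=1}^N\theta_{j,N}(nt)f_{i_j}(t)\in V_K(t,\mu(t))\qquad\text{for }t\in E_I,\ I=(i_1,\dots,i_N).
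\end{equation*}
Along each path of $Y$,
\begin{equation*}
\int_0^t(u_n-g)(s,Y_s)\dd s=\sum_I\int_{E_I\cap[0,t]}\sum_{j=1}^N\Big(\theta_{j,N}(ns)-\frac1N\Big)f_{i_j}(s,Y_s)\dd s.
\end{equation*}
As $\theta_{j,N}-\frac1N$ is bounded and periodic with mean zero, each term tends to $0$ by the Riemann--Lebesgue lemma. Moreover $\|u_n(s)-g(s)\|_K\le Cm(s)$ with $C:=2+4\rho_{r_0}(T)$. The series is thus dominated by $\sum_IC\int_{E_I}m<+\infty$, and the left-hand sides are equicontinuous in $t$. It follows that
\begin{equation*}
A_n:=\sup_{t\in[0,T]}\Big|\int_0^t(u_n-g)(s,Y_s)\dd s\Big|
\end{equation*}
tends to $0$ pathwise, and in $L^p$ by bounded convergence. Choose $n$ with $\|A_n\|_{L^p}\le\varepsilon$. Then \eqref{eq:Defect} holds with $\xi=Y_0$, $u=u_n$, $A=A_n$ and $\beta=\varepsilon$. Lemma \ref{lem:Picard} gives a solution starting from $\mu(0)$ and staying within $\varepsilon(1+T)e^{\int_0^T(l_K+L_K)}$ of $\mu(\cdot)$, which is at most $\delta$ for small $\varepsilon$.
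\end{proof}

\subsection{Compactness of the solution set}

\begin{thm}
\label{thm:Compact}
Assume \textnormal{\textbf{(DI)}} and that $V$ has convex values. For each $\mu^0\in\Pcal_c(\R^d)$, the solutions of \eqref{eq:Inc} starting from $\mu^0$ form a compact set for the uniform $W_p$-distance.
\end{thm}

\begin{proof}
Let $\mu^0\in\Pcal(B(0,r))$ and let $(\mu_n,v_n)$ be pairs starting from $\mu^0$. By Lemma \ref{lem:Apriori} and Remark \ref{rmk:Ball}, we may view them all as pairs on $K:=B(0,\rho_r(T))$. By Lemma \ref{lem:Apriori} and Ascoli's theorem, $\varepsilon_n:=\sup_tW_p(\mu_n(t),\mu(t))\to0$ along a subsequence, for some absolutely continuous curve $\mu(\cdot)$ in $\Pcal(K)$ with $\mu(0)=\mu^0$.

Let $u_n(t)\in F(t):=V_K(t,\mu(t))$ be a measurable selection nearest to $v_n(t)$, so that $\|u_n(t)-v_n(t)\|_K\le L_K(t)\varepsilon_n$. For a test function $\phi$, the integrand of $\Res_\phi(\mu_n,v_n)$ in \eqref{eq:CE} is $C(1+m(t)+l_K(t))$-Lipschitz on $K$, where $C$ denotes constants depending only on $\phi$ and $K$. Hence
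\begin{equation}
\label{eq:Residual}
|\Res_\phi(\mu,u_n)|=|\Res_\phi(\mu,u_n)-\Res_\phi(\mu_n,v_n)|\le C\varepsilon_n\int_0^T(1+m+l_K+L_K)\longrightarrow0.
\end{equation}

The functions $u_n/(1+m)$ are bounded in the Hilbert space $L^2([0,T]\times K,\R^d)$. By weak compactness and Mazur's lemma, there are convex combinations $\bar u_n$ of $\{u_j\}_{j\ge n}$ such that $\bar u_n/(1+m)$ converges strongly in this space. Along a subsequence, $\bar u_n(t)$ then converges in $L^2(K,\R^d)$ for almost every $t$. These fields lie in the convex set $F(t)$, which is compact in $C^0(K,\R^d)$. They therefore converge uniformly on $K$ to some $v(t)\in F(t)$. Since $\Res_\phi(\mu,\cdot)$ is affine, dominated convergence and \eqref{eq:Residual} give $\Res_\phi(\mu,v)=\lim_n\Res_\phi(\mu,\bar u_n)=0$ for every $\phi$. Thus $(\mu,v)$ is a trajectory-selection pair.
\end{proof}

\appendix

\section{Three Examples}
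\label{appendix}

The first two examples account for the form of \eqref{eq:Vel} and of Definition \ref{def:Solution}. The third explains why our coupling is optimal at the initial time only. None of them is used in the proofs.

\begin{ex}[The velocity estimate fails for $\hat w$]
\label{ex:Projection}
Let $d=1$ and $V(t,\mu):=\{x\mapsto x\}$, so that \textbf{(DI)} holds with $m=l_K=1$ and $L_K=0$. Take $\nu(t)=\delta_0$, $w(t,x)=x$ and $K_\nu=[-1,1]$. Then $\eta_\nu=0$, and the velocity estimate of \cite[Theorem 4]{BF} would force $v=\hat w$ on $K$. But for $r=2$ and $\mu^0=\delta_2$, the only solution is $\mu(t)=\delta_{2e^t}$, and $v(t,2e^t)-\hat w(t,2e^t)=2e^t-1>0$. The failure occurs on the support of $\mu(t)$, so neither another choice of $K$ nor a modification of $v$ off the support can remove it.
\end{ex}

\begin{ex}[No measurable selection of $V$ itself]
\label{ex:Global}
Let $d=1$ and let $S\subset[0,T]$ be non-measurable. Let $V(t,\mu)$ consist of the $1$-Lipschitz maps $\R\to[0,1]$ which equal the constant $\mathbf{1}_S(t)$ outside some compact set. Then $V_K(t,\mu)$ is the set of all $1$-Lipschitz maps $K\to[0,1]$, so \textbf{(DI)} holds. A Carath\'eodory field with $v(t)\in V(t,\mu(t))$ almost everywhere would make $\mathbf{1}_S(t)=\lim_nv(t,n)$ measurable, which is impossible.
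\end{ex}

\begin{ex}[No coupling is optimal at all times]
\label{ex:Coupling}
The stability estimate of \cite{BF} is derived from \cite[Lemma 1]{BF}, according to which two superposition measures can be coupled optimally at all times simultaneously. This is not always possible. In $\R^2\simeq\mathbb{C}$, take $T=\pi$, the fields $v(x)=ix$ and $w=0$, and the common initial measure $\frac12(\delta_1+\delta_{-1})$. A coupling $(X,Y)$ of the characteristics which is optimal at $t=0$ has $X_0=Y_0$. Hence $|X_\pi-Y_\pi|=2$, although $X_\pi$ and $Y_\pi$ have the same law. Theorems \ref{thm:Filippov} and \ref{thm:Relax} show that the distance estimate and the relaxation theorem of \cite{BF} do not depend on that lemma.
\end{ex}

\end{document}
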